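# Definite integrals in fragments of real analysis: decidable and undecidable theories of differentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add definite integrals, over bounded intervals and with polynomial weights, to the quantifier-free languages $\mathit{RDF}^+$ and $\mathit{RDF}^*$ for $C^1$ functions of one real variable. Besides real arithmetic, monotonicity and bounds on first derivatives, the resulting language has four features: linear combinations of functions, pointwise comparisons between functions, convexity predicates, and integrals.

Satisfiability is decidable for formulas that lack at least one of the four features. It is undecidable when all four are allowed, already with five function variables and one integral. In particular, $\mathit{RDF}^+$ stays decidable when these integrals are added, and $\mathit{RDF}^*$ does not.

The decision algorithm eliminates the function variables and produces an existential formula of Tarski's elementary algebra. It rests on a computable bound for the number of corners of a polygonal interpolant with prescribed integrals, and on an exact criterion for the existence of a $C^1$ interpolant. Undecidability comes from a linear inequality between convex functions whose near-extremal cases detect the integers.

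**Key words:** Decidable theories, Tarski's elementary algebra, Integral inequalities, Convex functions.

**MS Classification 2020:** 03B25, 03D35, 26A51, 26D15.

## Introduction

This paper determines when integration can be added to the decidable theories of differentiable real functions developed by Buriola, Cantone, Cincotti, Omodeo and Spartà.

Tarski [17] proved that the elementary algebra of real numbers (EAR) is decidable. Cantone, Ferro, Omodeo and Schwartz [9] extended its existential part with variables for continuous functions and predicates for monotonicity and convexity; see also [8]. The theory $\mathit{RDF}^+$ [6] treats $C^1$ functions. It can compare two functions, bound a derivative, and assert strict or nonstrict monotonicity and convexity, on intervals of any kind. The theory $\mathit{RDF}^*$ [4] adds sums and scalar multiples of functions. Neither language has integrals, so the inequalities of Hermite–Hadamard and Ostrowski, for example, lie outside both.

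Let $\mathit{RDFI}$ be the extension of $\mathit{RDF}^*$ by terms $\int_s^t x^k f(x)\,dx$ with finite limits $s,t$. Call a formula *tame* if it lacks at least one of the following: compound function terms, comparisons between functions, convexity predicates, integrals. We prove two theorems.

- The function variables of a tame formula can be eliminated effectively, so satisfiability of tame formulas is decidable (Theorem 3.2 and Corollary 3.1). This covers all of $\mathit{RDF}^+$ with integrals.
- Satisfiability in $\mathit{RDFI}$ is undecidable (Theorem 4.1). Neither derivatives nor monotonicity predicates are needed for this.

The algorithm of [6] records values and derivatives at the points named in a formula, and interpolates by small perturbations of chords. This no longer works when integrals are prescribed. The functions may have to move far from their chords, and meet or bend at points that the formula does not name. The question is whether boundedly many such points suffice. For tame formulas they do. With all four features, a fixed set of constraints can concentrate the bending near an arbitrarily long arithmetic progression.

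Throughout, values of $F=(f_1,\dots,f_m)$ are column vectors, and $\ell$ and $c(x)$ are row vectors. A *polygon* is a continuous, piecewise affine map with finitely many pieces. Its *kinks* are the points where its slope changes. We write $x_+=\max(x,0)$.

————

Section 1 presents the language and Section 2 the algorithm. Section 3 proves the algorithm correct, and Section 4 proves the undecidability theorem. Section 5 discusses earlier work, complexity and open questions.

## 1 The $\mathit{RDFI}$ Theory

### 1.1 Syntax and semantics

There are numerical variables $x,y,\dots$ and function variables $f,g,\dots$.

**Definition 1.1 (Terms).** Function terms $\mathfrak f,\mathfrak g$ and numerical terms $s,t$ are generated as follows.

1. Function variables are function terms. So are the *compound* terms $\mathfrak f+\mathfrak g$ and $s\cdot\mathfrak f$.
2. Numerical variables, $0$, $1$, $s+t$, $s-t$ and $s\cdot t$ are numerical terms.
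3. So are $\mathfrak f(s)$, $D[\mathfrak f](s)$ and, for each natural number $k$, the *integral* $\mathrm{Int}_k[\mathfrak f](s,t)$.

As in [6], an *interval spec* $A$ denotes an open, half-open or closed interval whose ends are numerical terms or $\pm\infty$.

**Definition 1.2 (Formulas).** Let ${\bowtie}\in\{=,<,>,\le,\ge\}$. Formulas are propositional combinations of the following atoms:

- arithmetic atoms $s\bowtie t$;
- *comparisons* $(\mathfrak f\bowtie\mathfrak g)_A$;
- derivative bounds $(D[\mathfrak f]\bowtie s)_A$;
- monotonicity atoms $\mathrm{Up}(\mathfrak f)_A$, $\mathrm{Down}(\mathfrak f)_A$ and their strict versions;
- *convexity atoms* $\mathrm{Convex}(\mathfrak f)_A$, $\mathrm{Concave}(\mathfrak f)_A$ and their strict versions.

Numerical variables range over $\mathbb R$ and function variables over $C^1(\mathbb R)$. The symbol $D$ denotes differentiation, and $\mathrm{Int}_k[\mathfrak f](s,t)$ denotes $\int_s^t x^k\,\mathfrak f(x)\,dx$. An atom with subscript $A$ asserts the indicated property on the whole of $A$.

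**Definition 1.3.** A formula is *tame* if it has no compound function terms, or no comparisons, or no convexity atoms, or no integrals.

Formulas of the first kind include all of $\mathit{RDF}^+$, with integrals allowed in their numerical terms. They can compare a function with a constant or a line, since lines are described by derivative bounds. Formulas of the last kind are those of $\mathit{RDF}^*$, with nonstrict comparisons allowed.

### 1.2 Expressing classical results in $\mathit{RDFI}$

The following valid formulas are tame. Fractions and chains of inequalities are abbreviations.

**Example 1.1.** *The Hermite–Hadamard inequality:*
$$a<b\wedge\mathrm{Convex}(f)_{[a,b]}\ \longrightarrow\ f\Big(\frac{a+b}2\Big)\le\frac{\mathrm{Int}_0[f](a,b)}{b-a}\le\frac{f(a)+f(b)}2 .$$

**Example 1.2.** *Ostrowski's inequality:*
$$0\le x\le1\wedge(D[f]\le y)_{[0,1]}\wedge(D[f]\ge -y)_{[0,1]}\ \longrightarrow\ f(x)-\mathrm{Int}_0[f](0,1)\le y\cdot\frac{x^2+(1-x)^2}2 .$$

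**Example 1.3.** *The centroid of a convex region over $[0,1]$ has abscissa at most $2/3$:*
$$\mathrm{Convex}(f)_{[0,1]}\wedge\mathrm{Concave}(g)_{[0,1]}\wedge(g>f)_{]0,1[}\ \longrightarrow\ \frac{\mathrm{Int}_1[g](0,1)-\mathrm{Int}_1[f](0,1)}{\mathrm{Int}_0[g](0,1)-\mathrm{Int}_0[f](0,1)}\le\frac23 .$$

## 2 The Decision Algorithm

Between consecutive points named in a formula, the atoms reduce to conditions of three forms.

**Definition 2.1.** A *constraint* of order $0$, $1$ or $2$ on a map $F$ into $\mathbb R^m$ is, respectively, a condition
$$\ell F\ge\beta,\qquad \ell F'\ge\beta,\qquad \ell F\text{ is convex}.$$
A *system* is a finite set of constraints. A *solution* on $[a,b]$ is a Lipschitz map that satisfies them, those of order $1$ almost everywhere.

The *opposite* of a constraint is obtained by changing the signs of $\ell$ and $\beta$. A constraint is *tight* on an interval if both it and its opposite hold there; then $\ell F$ is affine there. For a $C^1$ map, a constraint holds *strictly* on an interval if, respectively, $\ell F>\beta$, $\ell F'>\beta$, or $\ell F'$ is strictly increasing on it.

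We shall use the number
$$N(m,q,d)=(m+1)(d+2)^3\,2^{3q+12m^2}.$$

### 2.1 The algorithm

The input is a tame formula $\varphi$ with function variables $F=(f_1,\dots,f_m)$. Let $d$ be the largest index of an integral in $\varphi$, or $0$ if there is none. The first two steps follow [6].

**1. Flattening and removal of negative literals.** Name all numerical subterms by new variables, pass to disjunctive normal form, and branch on the disjuncts. Replace each negated interval atom by conditions on at most three new points of the interval that witness its failure.

Every function term now has the form $\ell F$, where the entries of $\ell$ are polynomials in numerical variables.

**2. Explicit evaluation.** Consider $0$, all arguments of functions and derivatives, all limits of integration, and all finite ends of interval specs. Branch on their possible orderings, ties included, and record the ordering. Let $v_1<\dots<v_r$ be the distinct points. Put $v_0=v_1-1$ and $v_{r+1}=v_r+1$. The intervals $]v_j,v_{j+1}[$ are the *gaps*.

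Introduce vectors of variables $y_j$, $t_j$, $z_{j,k}$ standing for
$$F(v_j),\qquad F'(v_j),\qquad \int_{v_j}^{v_{j+1}}x^kF(x)\,dx\quad(0\le k\le d).$$
Express every value, derivative and integral through them. Then replace each interval atom, with spec $A$, as follows.

- For a comparison or derivative bound, record its instances at those of $v_1,\dots,v_r$ that lie in $A$.
- Attach the corresponding nonstrict constraint to every gap contained in $A$. Comparisons give order $0$ with $\beta=0$. Derivative bounds and monotonicity give order $1$. Convexity and concavity give order $2$. An equality gives two opposite constraints.
- *Mark* the constraint if the atom is strict.

The constraints on the two outer gaps are those required on the two unbounded intervals $]-\infty,v_1[$ and $]v_r,+\infty[$.

**3. Behavior at infinity.** Introduce vectors $w_-,w_+$. For each constraint on an outer gap, record the condition in this table.

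| Order | First gap | Last gap |
|---|---|---|
| 0 | $\ell w_-\le0$ | $\ell w_+\ge0$ |
| 1 | $\ell w_-\ge\beta$ | $\ell w_+\ge\beta$ |
| 2 | $\ell w_-\le\ell t_0$ | $\ell w_+\ge\ell t_{r+1}$ |

**4. Elimination of function variables.** Treat each gap $]a,b[$ separately. Denote its data by $y_a,y_b,t_a,t_b$ and $z=(z_0,\dots,z_d)$. Write
$$\operatorname{mom}G=\Big(\int_a^bx^kG(x)\,dx\Big)_{0\le k\le d}$$
for the *moments* of a map $G$.

**a)** For each constraint "$\ell F$ is convex", add the unmarked *end constraints* $\ell F'\ge\ell t_a$ and $\ell F'\le\ell t_b$. Call the resulting system $\Sigma$. Branch on a set $E$ of unmarked constraints of $\Sigma$. Let $\Sigma_E$ consist of $\Sigma$ and the opposites of the members of $E$.

**b)** Introduce a vector $p$. It determines the parabola
$$P(x)=(1-\theta)^2y_a+2\theta(1-\theta)p+\theta^2y_b,\qquad\theta=\frac{x-a}{b-a},$$
whose end slopes are $p_a=2(p-y_a)/(b-a)$ and $p_b=2(y_b-p)/(b-a)$. For each constraint of $\Sigma$, record the following conditions.

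| Order | Constraint in $E$ | Constraint not in $E$ |
|---|---|---|
| 0 | $\ell y_a=\ell y_b=\ell p=\ell t_a=\ell t_b=0$ | $\ell y_a,\ell y_b\ge0$; $\ \ell p>0$; $\ \ell y_a=0\to\ell t_a\ge0$; $\ \ell y_b=0\to\ell t_b\le0$ |
| 1 | $\ell t_a=\ell t_b=\ell p_a=\ell p_b=\beta$ | $\ell t_a,\ell t_b\ge\beta$; $\ \ell p_a,\ell p_b>\beta$ |
| 2 | $\ell t_a=\ell t_b=\ell p_a=\ell p_b$ | $\ell p_a<\ell p_b$ |

**c)** If $\varphi$ contains integrals, introduce a variable $\eta$. Also introduce variables for the subdivision points, values and slopes of a polygon $G$ on $[a,b]$ with $N(m,|\Sigma_E|,d)$ pieces. Record that $G(a)=y_a$, $G(b)=y_b$, that $G$ solves $\Sigma_E$, and that
$$0<\eta\le1,\qquad z=(1-\eta)\operatorname{mom}G+\eta\operatorname{mom}P. \tag{1}$$
These are finitely many polynomial conditions. Constraints of order $0$ are checked at the vertices, those of order $1$ on the slopes, and those of order $2$ on consecutive slopes.

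The output $\widehat\varphi$ is the disjunction, over all branches, of the conjunction of the remaining arithmetic literals and the recorded conditions. All new variables are existentially quantified. Thus $\widehat\varphi$ is an existential formula of EAR.

### 2.2 The decision algorithm at work

Consider the formula
$$\mathrm{Convex}(f)_{[0,2]}\wedge f(0)=f(2)=1\wedge D[f](0)=-1\wedge D[f](2)=1\wedge\mathrm{Int}_0[f](0,2)=z .$$
Only the gap $]0,2[$ carries constraints. Step 4a) adds $-1\le f'\le1$. Since $t_a\ne t_b$, only the branch $E=\emptyset$ survives.

Step 4b) gives $0<p<1$, so $\int_0^2P=2(2+p)/3$ ranges over $]4/3,2[$. The polygons of step 4c) lie between $|x-1|$ and $1$, and their integrals fill $[1,2]$. Hence (1) is solvable exactly when $1<z<2$.

Both summands in (1) are needed. Polygons alone would accept $z=1$ and $z=2$, which no $C^1$ function realizes. Parabolas alone would miss the values in $]1,4/3]$.

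## 3 Correctness of the Algorithm

We first bound the number of pieces needed in a polygonal solution. We then show that the moments of a $C^1$ solution can be extremal only in a degenerate way. Together these facts justify (1).

### 3.1 Mathematical tools

**Definition 3.1.** A system is *sum-free* if its constraints of order $0$ have the form $f_i\le f_j$, and $\ell F=\pm f_i$ in all its other constraints. It is *tame* if it has no constraint of order $2$, or is sum-free, or has no constraint of order $0$. It is *bounded* if it contains constraints $-B\le f_i'\le B$ for all $i$.

Each of the three kinds of tameness is preserved by adding opposites, end constraints, or such bounds. So a tame formula with integrals produces only tame systems.

For a bounded system, let $W$ denote the set of solutions on $[a,b]$ with prescribed values at $a$ and $b$. Let $W_n$ be the set of polygons in $W$ with at most $n$ pieces. For a polynomial weight $c(x)=\sum_{k\le d}\gamma_kx^k$, with row vectors $\gamma_k$, put
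$$\Phi_c(F)=\int_a^bc(x)F(x)\,dx .$$
These functionals are exactly the linear functions of $\operatorname{mom}F$.

**Lemma 3.1.** *The set $W$ is convex, and $W$ and $W_n$ are compact in the uniform norm. The polygon interpolating a member of $W$ on any subdivision of $[a,b]$ belongs to $W$.*

*Let $G\in W$ be a polygon, extended affinely beyond $a$ and $b$. Let $G_\delta$ be its convolution with a smooth even probability density supported in $[-\delta,\delta]$. For small $\delta$, the map $G_\delta$ belongs to $W$ and equals $G$ at distance more than $\delta$ from the kinks.*

*Proof.* Compactness follows from the Arzelà–Ascoli theorem; for $W_n$, also extract convergent subdivision points. Both interpolation and convolution replace values by averages of values and slopes by averages of slopes, and both preserve convexity. Convolution changes nothing where $G$ is affine throughout the averaging window, in particular near $a$ and $b$. ⊣

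**Theorem 3.1.** *Let $\Sigma$ be a tame system of $q$ constraints on maps into $\mathbb R^m$. For every solution on $[a,b]$ there is a polygonal solution with at most $N(m,q,d)$ pieces that has the same end values and the same moments up to degree $d$.*

The proof uses two lemmas on maximizers of $\Phi_c$. The first adapts arguments from continuous linear programming [2, 13]. We prove it because we need a bound independent of the coefficients.

**Lemma 3.2.** *Suppose that a bounded system has $q$ constraints, none of order $2$, and that $W\neq\emptyset$. For a dense set of weights $c$, the maximum of $\Phi_c$ on $W$ is attained in $W_n$, where $n=(d+1)8^q$.*

*Proof.* For a set $Z$ of constraints of order $0$, let $\Pi_Z$ be the polytope of slopes $u$ that satisfy the constraints of order $1$ and have $\ell u=0$ for all members of $Z$. Let $U$ be the set of vertices of all these polytopes. A vertex is determined by a subset of the constraints, read as equations, so $|U|\le2^q$.

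Take $c$ such that $c(x)(u-u')$ is a nonzero polynomial for all distinct $u,u'\in U$. Such weights are dense. Choose a maximizer $F$ that is an extreme point of $W$.

*We claim that $F'\in U$ almost everywhere.* Let $Z(x)$ be the set of constraints of order $0$ that hold with equality at $x$. At interior points of differentiability, $F'(x)\in\Pi_{Z(x)}$. If $F'(x)$ is not a vertex, then $F'(x)\pm u\in\Pi_{Z(x)}$ for some $u\ne0$. As there are finitely many faces, $u$ can be taken from a fixed countable set.

If the claim fails, the same $Z$ and $u$ therefore occur on a set $S$ of positive measure. Intersecting $S$ with a small closed interval, we may assume that the constraints of order $0$ outside $Z$ hold strictly on that interval. Let $\psi$ equal $1$ and $-1$ on two halves of $S$ of equal measure, and $0$ elsewhere. Then $F\pm\varepsilon u\int_a^x\psi$ belongs to $W$ for small $\varepsilon$. This contradicts extremality and proves the claim.

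Now put $R(x)=\int_a^xcF'$. On a subinterval $[s,s+h]$, write
$$T(g)=\int_s^{s+h}g-\frac h2\big(g(s)+g(s+h)\big).$$
Replacing $F$ there by its chord $\bar F$ gives a member of $W$, so $\int_s^{s+h}c(F-\bar F)\ge0$. Both $F-\bar F$ and $c-c(s)$ are $O(h)$, whence $T(c(s)F)\ge-O(h^3)$. Also $R-c(s)F$ has Lipschitz constant $O(h)$ there. Thus $T(R)\ge-Ch^3$, with $C$ independent of $s$ and $h$.

Since $T(x^2)=-h^3/6$, we have $T(R-6Cx^2)\ge0$ on every subinterval. Hence $R-6Cx^2$ is concave, for otherwise it would lie strictly below one of its chords on the whole interior of that chord's interval. So $cF'$ agrees almost everywhere with a function that has one-sided limits and only downward jumps.

The zeros of the polynomials $c(x)(u-u')$ cut $]a,b[$ into at most $(d+1)|U|^2$ intervals. On each of them the functions $c(x)u$, $u\in U$, are in a fixed strict order. The existence of one-sided limits forces $F'$ to be essentially constant on a small interval to each side of every point. Every change of $F'$ moves down in the order. So each interval contains at most $|U|$ pieces. ⊣

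The next lemma handles several functions subject both to comparisons and to convexity.

**Lemma 3.3.** *Suppose that a bounded system is sum-free and that $W\ne\emptyset$. For a dense set of weights $c$, the maximum of $\Phi_c$ on $W$ is attained in $W_n$, where $n=(d+1)2^{9m^2}$.*

*Proof.* For $S\subseteq\{1,\dots,m\}$, let $c_S$ be the sum of the components of $c$ with index in $S$. Take $c$ such that the $2^m$ polynomials $c_S$ are distinct.

Fix a uniform grid on $[a,b]$. Among the polygons of $W$ whose kinks lie on the grid, let $F$ maximize the Riemann sum of $cF$. We show that $F\in W_n$. The lemma then follows from Lemma 3.1 by refining the grid, since the Riemann sums converge to $\Phi_c$ uniformly on $W$.

Denote the neighbors of a grid point $x$ by $x\pm1$. Put $\Delta f(x)=f(x+1)-f(x)$ and $\Delta^2f(x)=\Delta f(x)-\Delta f(x-1)$. A *stretch* is a set of consecutive interior grid points. After deleting at most $d4^m$ points, the interior grid points form at most $d4^m+1$ stretches on each of which the numbers $c_S(x)$ are distinct and in a fixed order. Call these stretches *blocks*. Since $c_\emptyset=0$, each $c_S$ with $S\ne\emptyset$ has a constant nonzero sign on a block.

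A set $V$ of indices is *isolated* on a stretch $I$ if $f_i(x)\ne f_j(x)$ for all $i\in V$, $j\notin V$ and $x\in I$. Put $\kappa_k=2^{7k(k+1)/2}$.

**Claim.** *If $I$ lies in a block, $V$ is isolated on $I$, and $|V|\le k$, then fewer than $\kappa_k$ points of $I$ are kinks of some $f_i$ with $i\in V$.*

For $V=\{1,\dots,m\}$, the Claim bounds the number of pieces by $(d4^m+1)\kappa_m\le n$. We prove it by induction on $k$. It is trivial for $V=\emptyset$, so let $V$ be nonempty.

*(i) Moving one vertex.* Let $x\in I$ and $\emptyset\ne S\subseteq V$, and suppose that $\Delta^2f_i(x)>0$ for all $i\in S$. Suppose also that $S$ is *upward closed at $x$*: if $i\in S$, the system requires $f_i\le f_j$, and $f_i(x)=f_j(x)$, then $j\in S$. We show that $c_S(x)<0$.

Raise $f_i(x)$ by a small $\varepsilon$ for all $i\in S$. The comparisons are preserved. The two adjacent slopes move toward each other, so the slope bounds are preserved. The second difference stays positive at $x$ and increases at the neighbors. No $f_i$ with $i\in S$ is required to be concave. So the move is admissible, and maximality gives $c_S(x)<0$.

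Symmetrically, $c_S(x)>0$ if $\Delta^2f_i(x)<0$ for all $i\in S$ and $S$ is downward closed at $x$.

*(ii) Crossings of a line.* Let $\lambda$ be an affine function, and put
$$A(x)=\{i\in V:\Delta f_i(x)>\Delta\lambda\},\qquad B(x)=\{i\in V:f_i(x)>\lambda(x)\}.$$
For $x\in I$, the members of $S=A(x)\setminus A(x-1)$ have $\Delta^2f_i(x)>0$. This set is upward closed at $x$. Indeed, if $i\in S$ and $f_i\le f_j$ with equality at $x$, then $j\in V$ by isolation, and
$$\Delta f_j(x-1)\le\Delta f_i(x-1)\le\Delta\lambda<\Delta f_i(x)\le\Delta f_j(x).$$
The symmetric statements hold for $A(x-1)\setminus A(x)$. By (i), every change of $A(x)$ is a strict descent in the fixed order of the $c_S$. So $I$ splits into at most $2^k$ stretches on which $A$ is constant.

On each of these, every $f_i-\lambda$ with $i\in V$ is monotone. Hence $I$ splits into at most $(k+1)2^k\le4^k$ stretches on which $B$ is constant.

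*(iii) The envelopes.* Put $\underline f=\min_{i\in V}f_i$ and $\overline f=\max_{i\in V}f_i$. Suppose that $\Delta^2\underline f(x)>0$ at $x\in I$. Let $S(x)$ be the set of indices in $V$ that attain the minimum at $x$. It is upward closed at $x$, and its members have $\Delta^2f_i(x)\ge\Delta^2\underline f(x)>0$. By (i), $c_{S(x)}<0$ throughout $I$.

The same set $S$ cannot arise at two nonadjacent points $x_1<x_2$. If it did, lower all $f_i$ with $i\in S$ by a small $\varepsilon$ at all grid points strictly between $x_1$ and $x_2$. This move is admissible, for three reasons.

- Suppose that $f_j\le f_i$ is required and $i\in S$. If $j\in V$, then $j$ also attains the minimum at $x_1$, so $j\in S$. If $j\notin V$, the inequality is strict on $I$.
- Only two slopes of $f_i$ change. The one after $x_1$ decreases, but exceeded the preceding slope. The one before $x_2$ increases, but was below the following slope.
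- Second differences decrease only at $x_1$ and $x_2$, where they are positive. No $f_i$ with $i\in S$ is required to be concave.

As $c_S<0$, the move increases the Riemann sum, a contradiction. So $\Delta^2\underline f>0$ at no more than $2(2^k-1)$ points of $I$. The same bound holds for $\Delta^2\overline f<0$.

*(iv) Splitting $V$.* Delete these exceptional points, fewer than $2^{k+2}$ in all. At most $2^{k+2}$ stretches remain. On each of them $\underline f$ is concave and $\overline f$ is convex, so the zeros of $\overline f-\underline f\ge0$ form a stretch. On this zero set all $f_i$ with $i\in V$ coincide and are affine. Only its two ends can be kinks.

The zero set leaves at most two stretches where $\underline f<\overline f$. On each, separate the concave function from the convex one by an affine $\lambda$, so that $\underline f\le\lambda<\overline f$. Then $B(x)$ is a nonempty proper subset of $V$. By (ii), it is constant on each of at most $4^k$ stretches. On these, both $B$ and $V\setminus B$ are isolated and have at most $k-1$ elements.

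By induction, the number of kinks in $I$ is at most
$$2^{k+2}\big(3+4\cdot4^k(\kappa_{k-1}-1)\big)<2^{3k+4}\kappa_{k-1}\le\kappa_k .$$
This proves the Claim. ⊣

*Proof of Theorem 3.1.* Add $2m$ slope bounds satisfied by the given solution $F$, and form $W$ with the end values of $F$.

Suppose first that $\Sigma$ has no constraint of order $2$, or is sum-free. Take $n$ from Lemma 3.2 or 3.3. The compact convex sets $\operatorname{mom}W$ and $\operatorname{conv}(\operatorname{mom}W_n)$ have the same support function on a dense set, so they are equal. By Carathéodory's theorem, $\operatorname{mom}F$ is realized by a convex combination of $m(d+1)+1$ members of $W_n$. This polygon has at most $(m(d+1)+1)n$ pieces.

Suppose next that $\Sigma$ has no constraint of order $0$. By Lemma 3.1 it suffices to treat smooth $F\in W$. Then $F'$ solves the system obtained by lowering each order by one, which has no constraint of order $2$. Apply the first case to $F'$, with $d+1$ in place of $d$, and integrate from $F(a)$. We obtain a $C^1$ piecewise quadratic member of $W$. Integration by parts shows that it has the same moments as $F$.

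On each piece its second derivative is a measure $u\,dx$, with $u$ constant. Replace $dx$ by the Gaussian quadrature measure with $d+2$ nodes, keeping the initial value and slope. The nodes are interior, the weights are positive, and the rule is exact in degree $d+2$. So the final value, the final slope and the moments up to degree $d$ are unchanged. The new slopes lie on the segment between the old end slopes, and their jumps are positive multiples of $u$. The result is a polygon in $W$ with at most
$$(m(d+2)+1)(d+2)^2\,8^{q+4m}$$
pieces. All three bounds are at most $N(m,q,d)$. ⊣

**Lemma 3.4.** *Let $W$ come from a bounded tame system. If a $C^1$ map $F\in W$ maximizes $\Phi_c$ on $W$, then $\gamma_kF$ is affine for every coefficient $\gamma_k$ of $c$.*

*Proof.* Cut $[a,b]$ at any three interior points. On each of the four parts, add the end constraints given by the slopes of $F$, and apply Theorem 3.1. The end constraints ensure that the four polygons join to a member of $W$. Thus, for a fixed $n$, the map $F$ agrees at any three points with some maximizer in $W_n$.

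Let $X$ be the set of points of $]a,b[$ at which some maximizer in $W_n$ has a slope jump $u$ such that $c(x)u$ is a nonzero polynomial. By the Tarski–Seidenberg theorem, $X$ is semialgebraic. So it is finite or uncountable.

Suppose that $X$ is uncountable. For each $x\in X$ choose such a maximizer $G_x$, with jump $u_x$. Choose also a rational open interval $I\subseteq\,]a,b[$ in which $x$ is the only kink of $G_x$. Record the following data:

- the interval $I$;
- the constraints of orders $0$ and $1$ that are tight for $G_x$ on the part of $I$ left of $x$, and those tight on the part right of $x$;
- the constraints of order $2$ with $\ell u_x=0$.

There are countably many records, so infinitely many points share one. Let $u$ be the jump at one of these points. Choose five of them, $x_1<\dots<x_5$, such that $c(x)u$ has no zero in $[x_1,x_5]$. The average $G$ of $G_{x_1},\dots,G_{x_5}$ is a maximizer.

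A constraint that is tight for these polygons throughout $I$ has $\ell u=0$. For any other constraint of order $2$, the slope of $\ell G$ has a positive jump at each $x_i$. Any other constraint of order $0$ or $1$ holds strictly in $I$ either for $G_{x_5}$ left of $x_5$ or for $G_{x_1}$ right of $x_1$. Hence $G$ satisfies it with a positive margin on $[x_2,x_4]$.

Let $\psi$ be the hat function with support $[x_2,x_4]$ and peak at $x_3$. Then $G\pm\varepsilon\psi u\in W$ for small $\varepsilon$, while $\Phi_c(\psi u)\ne0$. This contradicts maximality.

So $X$ is finite. On each component of $]a,b[\,\setminus X$, the function $\gamma_kG$ is affine for every maximizer $G\in W_n$. Hence any three points of the graph of $\gamma_kF$ over that component are collinear. Thus $\gamma_kF$ is piecewise affine. Being $C^1$, it is affine. ⊣

### 3.2 Correctness

**Theorem 3.2.** *Let $\varphi$ be a tame formula. An assignment of real values to its numerical variables extends to a model of $\varphi$ if and only if it satisfies $\widehat\varphi$.*

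*Proof.* For a gap with chosen set $E$, put
$$\mathcal L=\{u\in\mathbb R^m:\ell u=0\text{ for every constraint in }E\}.$$

**($\widehat\varphi\Rightarrow\varphi$)** Fix a satisfied branch.

*Bounded gaps.* On each gap we construct a $C^1$ solution with the prescribed data that satisfies every constraint outside $E$ strictly on $]a,b[$.

Put $Q=(1-\eta)G+\eta P$. If $\varphi$ has no integrals, take $\eta=1$, omit $G$, and replace the unused $z$ by $\operatorname{mom}P$. The map $Q$ solves $\Sigma_E$ and has the required end values and moments. We must round its kinks and correct its end slopes.

Let $u_a=t_a-Q'(a)$ and $u_b=t_b-Q'(b)$. Step 4 gives the following facts.

- The vectors $u_a,u_b$ belong to $\mathcal L$.
- For each constraint of order $2$, the end constraints give $\ell u_a\le0\le\ell u_b$.
- The parabola $P$ satisfies each constraint outside $E$ strictly on $]a,b[$. For order $1$ this holds on $[a,b]$, and for order $2$ we have $\ell P''>0$.
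- For a constraint of order $0$ outside $E$, $\ell y_a=0$ implies $\ell Q'(a)>0$, and $\ell y_b=0$ implies $\ell Q'(b)<0$.

Choose $a<a'<b'<b$ so that all kinks of $G$ lie in $]a',b'[$, and the signs of $\ell Q'$ in the last item persist on $[a,a']$ and $[b',b]$. For small $\delta>0$ define $F$ on these two intervals by
$$F(a)=y_a,\quad F'(x)=Q'(x)+\Big(1-\frac{x-a}\delta\Big)_+u_a\qquad\text{on }[a,a'],$$
$$F(b)=y_b,\quad F'(x)=Q'(x)+\Big(1-\frac{b-x}\delta\Big)_+u_b\qquad\text{on }[b',b].$$
Then $F'(a)=t_a$ and $F'(b)=t_b$. We check the constraints outside $E$ on $]a,a']$; the other side is symmetric.

- *Order 2.* The function $\ell Q'$ is strictly increasing, and the term added to it is nondecreasing.
- *Order 1.* For $x=a+\theta\delta$ with $0<\theta\le1$,
$$\ell F'(x)-\beta=(1-\theta)(\ell t_a-\beta)+\theta\,(\ell Q'(a)-\beta)+O(\theta\delta),$$
which is positive for small $\delta$. Beyond $a+\delta$ we have $F'=Q'$.
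- *Order 0.* If $\ell y_a=0$, the same computation gives $\ell F'>0$ on $]a,a']$, so $\ell F>0$ there. If $\ell y_a>0$, then $\ell Q$ has a positive minimum on $[a,a']$, and $F-Q=O(\delta)$.

On $[a',b']$ put
$$F=(1-\eta)G_\delta+\eta P+R_\delta ,$$
with $G_\delta$ as in Lemma 3.1. Here $R_\delta$ is the vector polynomial of degree at most $d+4$ that makes values and slopes match at $a'$ and $b'$, and makes $\operatorname{mom}F=z$.

This linear interpolation problem has a unique solution. Indeed, a scalar solution of the homogeneous problem has the form $(x-a')^2(x-b')^2g(x)$ with $\deg g\le d$. It is orthogonal to $g$ on $[a',b']$, so $g=0$.

The interpolation data lie in $\mathcal L$, because $u_a$, $u_b$ and the values of $G_\delta-G$ do. They tend to $0$ with $\delta$. Hence $R_\delta$ takes values in $\mathcal L$ and tends to $0$ in $C^2[a',b']$. The constraints in $E$ therefore stay tight. For the others, $\eta P$ supplies a positive margin on $[a',b']$ that does not depend on $\delta$. So they hold strictly when $\delta$ is small.

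*Unbounded intervals.* Let $a=v_r$. Take the solution just built on $[a,a+1]$ and continue it with constant slope $w_+$. By step 3, this gives a Lipschitz map $H$ that satisfies, on $[a,+\infty[$, the constraints attached to the last gap in step 2. Redefine $F$ on $[a,+\infty[$ by
$$F(x)=\int_0^\infty H\big(a+\xi(x-a)\big)e^{-\xi}\,d\xi,\qquad\text{so that}\qquad F'(x)=\int_0^\infty H'\big(a+\xi(x-a)\big)\,\xi e^{-\xi}\,d\xi .$$
By dominated convergence, $F$ is $C^1$. Both weights have total mass $1$, so the constraints are preserved, and so are the value and slope at $a$. Constraints that are strict on $]a,a+1[$ become strict on $]a,+\infty[$, because small values of $\xi$ carry positive weight. No integral in $\varphi$ involves this interval. The interval $]-\infty,v_1]$ is treated symmetrically.

The pieces join to a $C^1$ map on $\mathbb R$. Marked constraints are outside $E$, so they hold strictly. For a $C^1$ function, monotonicity and convexity, strict or not, pass from the open pieces to the whole interval. Comparisons and derivative bounds at $v_1,\dots,v_r$ were recorded in step 2. Hence $\varphi$ holds.

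**($\varphi\Rightarrow\widehat\varphi$)** Let $F$ come from a model. Follow the corresponding branch of steps 1 and 2, giving the new variables their intended values.

*Step 3.* The quotients $(F(v_{r+1}+n)-F(v_{r+1}))/n$ satisfy the conditions on $w_+$ of orders $1$ and $2$. They satisfy those of order $0$ up to an error $O(1/n)$. By Farkas' lemma, a finite system of nonstrict linear inequalities that is solvable with arbitrarily small error is solvable. So $w_+$ exists, and likewise $w_-$.

*Steps 4a) and 4b).* On a gap $]a,b[$, let $E$ consist of the constraints of $\Sigma$ that are tight for $F$. None of them is marked. The conditions that involve only $y_a,y_b,t_a,t_b$ hold because $F$ is a $C^1$ solution.

Let $\bar F$ be the chord of $F$, and put
$$v=\int_a^b(F-\bar F)\in\mathcal L,\qquad p=\frac{y_a+y_b}2+\varepsilon v .$$
Then $P=\bar F+2\varepsilon\theta(1-\theta)v$. The conditions for members of $E$ hold since $\ell P=\ell F$. For a constraint outside $E$ we have:

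- in order $0$, either $\ell y_a+\ell y_b>0$, or $\ell\bar F=0$ and $\ell v>0$;
- in order $1$, $\ell\bar F'>\beta$;
- in order $2$, $\ell v<0$.

So all conditions of step 4b) hold for small $\varepsilon>0$.

*Step 4c).* If $\varphi$ has integrals, then $\Sigma_E$ is tame. Add slope bounds that both $F$ and $P$ satisfy strictly on $[a,b]$, and form $W$. We claim that $z=\operatorname{mom}F$ lies in the relative interior of $\operatorname{mom}W$.

Otherwise $F$ maximizes some $\Phi_c$ that is not constant on $W$. By Lemma 3.4, $\gamma_kF=\gamma_k\bar F$ for all $k$. Hence $\gamma_kv=0$ and $\gamma_kP=\gamma_kF$, so $P$ is a maximizer too.

Let $u\in\mathcal L$, and let $\psi$ be smooth with compact support in $]a,b[$. By step 4b), $P\pm\varepsilon'\psi u\in W$ for small $\varepsilon'$. Thus $\Phi_c(\psi u)=0$, and so $c(x)u=0$ for all $x$ and all $u\in\mathcal L$. But the difference of two members of $W$ takes values in $\mathcal L$. So $\Phi_c$ is constant on $W$, a contradiction.

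By the claim, $z=(1-\eta)z'+\eta\operatorname{mom}P$ for some $z'\in\operatorname{mom}W$ and some $0<\eta<1$. Theorem 3.1, applied to $\Sigma_E$, realizes $z'$ by a polygon of the allowed size. This proves (1). ⊣

**Corollary 3.1.** *Satisfiability and validity of tame formulas are decidable. In particular, $\mathit{RDF}^+$ extended by the terms $\mathrm{Int}_k[f](s,t)$ is decidable.*

*Moreover, the values of one numerical variable for which a tame formula holds, for all values of its other variables, form a finite union of points and intervals. Their finite endpoints are computable algebraic numbers.*

*Proof.* Apply Theorem 3.2 to the formula or its negation, and then Tarski's quantifier elimination. ⊣

Thus a finite best constant in an inequality expressed by a tame formula is algebraic and can be computed.

## 4 Undecidability of the Full Theory

We construct a nonnegative linear functional of four convex functions and one further function. If its value is small, the convex functions can bend substantially only near the integers. Yet it can be made arbitrarily small while they bend by fixed amounts at any finite set of negative integers.

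### 4.1 A periodic spline and four convex functions

Let $(\alpha_j)_{j\in\mathbb Z}$ have period $4$, with
$$(\alpha_0,\alpha_1,\alpha_2,\alpha_3)=(2,3,-6,1).$$
Let $j(x)$ be the integer $j$ with $j-\frac34\le x<j+\frac14$. For $f=(f_0,\dots,f_3)$, with indices read modulo $4$, put
$$L_jf=\sum_{i=0}^3\alpha_{j-i}f_i .$$

**Lemma 4.1.** *Let $\chi$ be the $C^1$ piecewise quadratic function with $\chi(0)=\chi'(0)=0$ and $\chi''(x)=\alpha_{j(x)}$ almost everywhere. Then $\chi$ has period $4$, and*
$$\chi(x)\ge\min\{\operatorname{dist}(x,4\mathbb Z),\tfrac14\}^2 .$$

*Proof.* Integration gives these values.

| $x$ | $0$ | $1/4$ | $5/4$ | $9/4$ | $13/4$ | $4$ |
|---|---|---|---|---|---|---|
| $\chi'$ | $0$ | $1/2$ | $7/2$ | $-5/2$ | $-3/2$ | $0$ |
| $\chi$ | $0$ | $1/16$ | $33/16$ | $41/16$ | $9/16$ | $0$ |

So $\chi$ is periodic. It equals $x^2$ on $[-\frac14,\frac14]$, and on $[0,4]$ it first increases and then decreases. ⊣

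**Lemma 4.2.** *There is $\rho>18$ such that the convex functions*
$$g_i(x)=\sum_{n\in\mathbb Z,\ n\equiv i\ (\mathrm{mod}\ 4)}\rho^n(x-n)_+$$
*satisfy $\max_jL_jg(x)=L_{j(x)}g(x)$ for all real $x$.*

*Proof.* We have $g_i(x+1)=\rho g_{i-1}(x)$, hence $L_jg(x+1)=\rho L_{j-1}g(x)$. So it suffices to consider $x\in[0,1]$. There, for $k=0,\dots,3$,
$$e_k(x):=g_{-k}(x)=\sum_{\nu\ge0}\rho^{-k-4\nu}(x+k+4\nu).$$
For $\rho\ge18$, termwise comparison gives $0\le e_3\le e_2\le e_1/9$. Therefore
$$L_0g-L_2g=8e_0+2e_1-8e_2-2e_3\ge0,\qquad L_0g-L_3g=e_0+e_1-9e_2+7e_3\ge0 .$$
The remaining difference is
$$L_0g-L_1g=-e_0+9e_1-7e_2-e_3 .$$
It is affine and decreasing in $x$, since $e_k$ has slope $\rho^{-k}/(1-\rho^{-4})$.

Its value at $x=\frac14$ depends continuously on $\rho$ and tends to $-\frac14$ as $\rho\to\infty$. For $\rho=18$ this value is at least $8e_1-e_0>\frac59-\frac13>0$. Choose $\rho>18$ at which it vanishes. Then $L_0g$ is maximal on $[0,\frac14]$, and $L_1g$ is maximal on $[\frac14,1]$. ⊣

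### 4.2 The reduction

Take function variables $f_0,\dots,f_3,h$ and numerical variables $a,\delta$. Let $\Theta$ be the conjunction of $a<-2$, $0<\delta\le\frac14$, and, for $i=0,\dots,3$,
$$\mathrm{Convex}(f_i)_{[a,1]},\qquad f_i(a)=f_i(a+1)=f_i(a+2)=0,\qquad(h>L_if)_{[a,0]} .$$
Put
$$\Gamma=\mathrm{Int}_0[h](a,0)+\sum_{i=0}^3\Big(\chi(-i)\big(f_i(1)-f_i(0)\big)-\chi'(-i)f_i(0)\Big).$$
The coefficients are rational, so inequalities involving $\Gamma$ are formulas once denominators are cleared. Finally, let $\mathrm{Near}(x)$ be the formula
$$x\ge1\ \wedge\ a<-4x-1\ \wedge\ \Gamma<\delta\cdot\big(f_0(-4x-\delta)-2f_0(-4x)+f_0(-4x+\delta)\big).$$

Under $\Theta$, each $f_i$ vanishes on $[a,a+2]$. Since $\alpha_{j(x)-i}=\chi''(x-i)$, two integrations by parts give
$$\Gamma=\int_a^0\big(h(x)-L_{j(x)}f(x)\big)\,dx+\sum_i\int_a^0\chi(x-i)\,df_i'(x)+\sum_i\chi(-i)\big(f_i(1)-f_i(0)-f_i'(0)\big). \tag{2}$$
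Every term on the right is nonnegative.

**Lemma 4.3.**

*(a) In every model of $\Theta\wedge\mathrm{Near}(x)$, the value of $x$ is within $\delta$ of a positive integer.*

*(b) For all positive integers $n_1,\dots,n_k$ and every $\delta\in\,]0,\frac14]$, the formula $\Theta\wedge\bigwedge_l\mathrm{Near}(n_l)$ has a model with this value of $\delta$, in which all functions are $C^\infty$.*

*Proof.* (a) Let $\sigma$ be the increment of $f_0'$ over $J=[-4x-\delta,-4x+\delta]\subseteq[a,0]$. By convexity, the second difference in $\mathrm{Near}(x)$ is at most $\delta\sigma$. So $\Gamma<\delta^2\sigma$. By (2), $\Gamma\ge\sigma\min_J\chi$.

Hence $\chi<\delta^2$ at some point of $J$. By Lemma 4.1 that point is within $\delta$ of $4\mathbb Z$. Thus $x$ is within $\delta/2$ of an integer, which is positive because $x\ge1$.

(b) Take an integer $T>4\max_ln_l$, and put $a=-T-2$. Let $g_i^T$ be the part of the series for $g_i$ with $-T<n<0$. On $[a,0]$ we have $g_i-g_i^T=O(T\rho^{-T})$. By Lemma 4.2,
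$$\int_a^0\Big(\max_jL_jg^T(x)-L_{j(x)}g^T(x)\Big)dx=O(T^2\rho^{-T}). \tag{3}$$

Let $f_i$ be the convolution of $g_i^T$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$, where $\varepsilon<\delta$. Choose a polynomial $h$ with $0<h-\max_jL_jf<\varepsilon$ on $[a,0]$. Then $\Theta$ holds.

The last sum in (2) is zero, since each $f_i$ is affine on $[0,1]$. The middle sum is $O(\varepsilon^2)$, since $df_i'$ has bounded mass and is supported within $\varepsilon$ of $i+4\mathbb Z$. As $\varepsilon\to0$, therefore, $\Gamma$ tends to the integral in (3).

Meanwhile the right side of the last inequality in $\mathrm{Near}(n_l)$ tends to $\delta^2\rho^{-4n_l}$. This number is positive and independent of $T$. It suffices to take $T$ large and then $\varepsilon$ small. ⊣

**Theorem 4.1.** *Satisfiability in $\mathit{RDFI}$ is undecidable, and its valid formulas are not recursively enumerable. This holds already for formulas with five function variables, four convexity atoms, four comparisons and one term $\mathrm{Int}_0$, and with no derivatives or monotonicity atoms.*

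*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [12], the polynomials $\pi\in\mathbb Z[x_1,\dots,x_k]$, $k\geq1$, that have no zero in positive integers do not form a recursively enumerable set.

Given $\pi$, replace its coefficients by their absolute values, and let $\tilde\pi$ be the sum of the partial derivatives of the result. Consider the formula
$$\Theta\ \wedge\ \bigwedge_{l=1}^k\mathrm{Near}(x_l)\ \wedge\ \pi(x_1,\dots,x_k)=0\ \wedge\ \delta\cdot\tilde\pi(x_1+1,\dots,x_k+1)<1 .$$
If $\pi$ has a zero in positive integers, this formula is satisfiable by Lemma 4.3(b), with $\delta$ small.

Conversely, in any model there are positive integers $n_l$ with $|x_l-n_l|\le\delta$. The mean value theorem gives
$$|\pi(n_1,\dots,n_k)|\le\delta\,\tilde\pi(x_1+1,\dots,x_k+1)<1 ,$$
so $\pi(n_1,\dots,n_k)=0$. Thus the negation of the formula is valid exactly when $\pi$ has no zero in positive integers. ⊣

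The same construction limits the integrands that can be added to $\mathit{RDF}^+$.

**Corollary 4.1.** *The extension of $\mathit{RDF}^+$ by terms $\int_s^tf(x)g(x)\,dx$, with $f,g$ function variables, is undecidable.*

*Proof.* The constant function $1$ is definable, so $\mathrm{Int}_0$ is available. Replace each compound term $L_if$ in $\Theta$ by a new function variable $h_i$. Add the equation $\int_a^0(h_i-L_if)^2=0$, expanded into integrals of products of two function variables. ⊣

## 5 Related Work and Conclusions

### 5.1 Related literature and complexity issues

The language, the removal of negative literals, and the use of numerical variables for values and derivatives come from [9, 8, 4, 6]. The integral-free case of Corollary 3.1 is essentially the decidability theorem for $\mathit{RDF}^*$ in [4]. Higher derivatives and some undecidable extensions are studied in [5]. Friedman and Seress [10, 11] treat quantified sentences about continuous functions. Ratschan [14] treats smooth functions and their derivatives, deciding quantifier-free conditions at finitely many points and detecting robust satisfiability of quantified ones.

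Without convexity constraints, maximizing $\Phi_c$ is a separated continuous linear program. Anderson, Nash and Perold [2] described the extreme points of such programs. Pullan [13] proved finiteness results for the breakpoints of optimal solutions, and Weiss [18] gave a finite algorithm for linear data. Lemma 3.2 is a quantitative form of ideas from that literature. For one convex function between two fixed convex bounds, with slope restrictions, Augias and Uhe [3] describe extreme points and optimality conditions. In Lemma 3.3, by contrast, the bounding functions are themselves unknown. To our knowledge, that lemma, the $C^1$ criterion of step 4, and Theorem 4.1 are new.

Two ideas in Section 4 have precedents. Self-similar extremals with infinitely many junctions are known in state-constrained optimal control; see Robbins [16]. The use of near-integers with a polynomial error bound goes back to Richardson [15].

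If the indices of integrals are written in unary, $\widehat\varphi$ has size exponential in a polynomial of the length of $\varphi$. The existential theory of the reals is in PSPACE [7], so satisfiability of tame formulas is in EXPSPACE.

The bound in Theorem 3.1 cannot be polynomial in general. There are polytopes in $\mathbb R^m$ with $2m$ facets and a planar projection with $2^m$ vertices [1]. Constrain $F'$ to such a polytope, and let $\gamma_0,\gamma_1$ be the coordinates of the projection, with a suitable sign for $\gamma_0$. On a long enough interval $[-b,b]$, every maximizer of $\int(\gamma_0+\gamma_1x)F'$ uses at least $2^{m-1}$ slopes. The value of this functional is determined by the end values of $F$ and by $\int F$, so every polygon with the same data needs that many pieces.

### 5.2 Conclusions and follow-up work

Among the languages obtained from $\mathit{RDFI}$ by keeping or omitting compound terms, comparisons, convexity and integrals, only the one that keeps all four is undecidable. In every other case the function variables can be eliminated, with strict predicates and with open or unbounded interval specs allowed.

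Three questions remain open. The first is the exact complexity of $\mathit{RDF}^+$ with integrals, and whether Lemma 3.3 holds with a polynomial bound. The second is whether Theorem 3.2 extends to improper integrals. The third concerns $\mathit{RDF}^+$ with the terms $\int_s^tf(x)^k\,dx$, which express $L^k$ norms for even $k$. These terms are nonlinear, so the convexity arguments of Section 3 do not apply to them. They involve only one function at a time, so the proof of Corollary 4.1 does not apply either.
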